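# Starvation in Hidden-Target Learning: Sharp Demand Requirements for Online Inventory Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Hidden-target learning runs an online learner on the capacity set and orders up to the feasible point nearest to its output. Pineci and Xu (2026) showed that this attains regret $\widetilde O(\sqrt{T/\mu})$ on any convex set, where $\mu$ is the probability that *all* products are demanded in the same round, and they proposed weakening this requirement. We determine how many products must be demanded together. Under $m$ resource constraints, their algorithm has regret $O(\sqrt{T/\mu_m})$ whenever every $m$ products are jointly demanded with probability $\mu_m$. This bound is tight for the algorithm, and joint demand for every $m-1$ products permits linear regret. The failure already occurs with five products, two constraints, i.i.d. demand and a fixed newsvendor cost.

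The cause is starvation: projection refills capacity as soon as it is released, so a product that needs several resources never obtains them together. On packing polytopes, an implementation rule that reserves capacity avoids this. It needs only a marginal demand probability $\mu_1$ and attains regret $O(\sqrt{T\log m/\mu_1})$ for $m\ge2$. We prove a matching lower bound for all algorithms, including the logarithm.

## 1 Introduction

A warehouse can raise a stock level by ordering, but it must wait for customers to lower one. Online inventory optimization (OIO), introduced by Hihat et al. (2023), adds this asymmetry to online convex optimization. Some demand assumption is then necessary, since without demand an early mistake can be permanent.

The standard assumption on general convex capacity sets is uniformly probably positive demand (UPPD). It asks that in every round, with conditional probability at least $\mu$, all $n$ products receive demand. Under UPPD, Pineci and Xu (2026) analyze hidden-target online gradient descent (HT-OGD). They show that the distance between target and order is a queue served by common demand, and they obtain the rate $\sqrt{T/\mu}$, which is optimal up to logarithms.

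Common demand is rare in a large assortment. If products sell independently with probability $p$, then $\mu=p^n$. If two products never sell together, then $\mu=0$. Pineci and Xu name a more local condition as their first open direction. There is reason for optimism: under a single linear constraint, Ichikawa et al. (2026) show that the same projection works when products sell out at different times. We show that this property is lost at the second constraint, and we identify what replaces it.

| Method | Capacity set | Demand | Static regret |
|---|---|---|---|
| MaxCOSD (Hihat et al.) | convex | all products, $\mu$ | $\widetilde O(\sqrt T/\mu)$ |
| HT (Ichikawa et al.) | one linear constraint | sell-out period $L_{\max}$ | $\widetilde O(n^{1/4}\sqrt{L_{\max}T})$ |
| HT-OGD (Pineci–Xu) | convex | all products, $\mu$ | $\widetilde O(\sqrt{T/\mu})$ |
| **HT-OGD (here)** | $m$ resources | every $m$ products, $\mu_m$ | $\Theta(\sqrt{T/\mu_m})$ |
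| **HT-OGD (here)** | $m\ge2$ packing constraints | every $m-1$ products | $\Theta(T)$ |
| **Minimax (here)** | $m\ge2$ packing constraints | each product, $\mu_1\le1/2$ | $\Theta(\sqrt{T\log m/\mu_1})$ |

*Table 1. Worst-case guarantees over each class, for large $T$. The first three rows follow the comparison in Pineci and Xu (2026). The last three concern expected regret.*

### 1.1 Our contributions

1. **Linear regret.** For every $m\ge2$, HT-OGD can stop changing its order-up-to level after two rounds, although any $m-1$ products regularly sell out together (Theorem 3.1). On one fixed convex body in $\mathbb R^5$, every nonincreasing stepsize schedule has linear regret (Theorem 3.2).

2. **The exact requirement.** Joint demand for every $m$ products suffices under an arbitrary convex constraint on $m$ resources (Theorem 4.1). The resulting rate is tight for HT-OGD even on instances where another algorithm has regret $O(\sqrt{T\log m})$ (Theorem 4.3). The case $m=n$ recovers the Euclidean static, strongly convex and known-variation dynamic rates of Pineci and Xu, in expectation and without their clearing-window logarithm.

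3. **The limit for all algorithms.** On packing polytopes under marginal demand, we determine the minimax regret up to universal constants (Theorems 5.1 and 5.2).

For independent demand with small $p$ and a fixed number $m\ge2$ of packing constraints, the previous guarantee is $\widetilde O(\sqrt{T/p^n})$. The true worst-case rate of HT-OGD is $\sqrt{T/p^m}$, while $\sqrt{T/p}$ is attainable.

### 1.2 Relation to prior work

**Inventory learning.** Queueing analyses of infeasible targets go back to Huh and Rusmevichientong (2009) and Shi et al. (2016). From Pineci and Xu (2026) we take the distance queue, its comparison with target movement, and the use of random blocks in lower bounds. Hihat et al. (2023) and Lyu et al. (2025) slow the updates of the order level while stock drains, and our reserve rule uses that idea. The additional step is to wait for only half of each resource to be released, which gives $\log m$ in place of $\log n$.

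**Coupled coordinate descent.** Decomposing a direction into sparse pieces with consistent signs is due to Rockafellar (1969). Tseng and Yun (2009) and Necoara and Patrascu (2014) use it for coordinate descent under linear constraints. We use a one-sided version, since only decreasing coordinates require demand.

**Starvation.** Our examples are analogous to starvation among dining philosophers (Dijkstra, 1971) and to the instability of non-idling scheduling policies (Kumar and Seidman, 1990). Here the harmful behavior is generated by gradient descent itself.

### 1.3 Notation and organization

Unmarked norms are Euclidean. The symbols $\preceq,\wedge,\vee$ and $(\cdot)^+$ act coordinatewise. Section 2 gives the model, Section 3 the starvation examples, Section 4 the rate of HT-OGD, and Section 5 the minimax rate. The appendices contain all proofs.

## 2 Model and hidden-target projection

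### 2.1 The OIO model

The capacity set $\mathcal Y\subset\mathbb R^n_+$ is compact and convex, with diameter at most $D$. Initially $x_1=0$. In round $t$:

1. The learner sees $x_t$ and chooses $y_t\in J_t:=\{y\in\mathcal Y:y\succeq x_t\}$.
2. The environment chooses demand $d_t\succeq0$, then a convex loss $\ell_t$. The next state satisfies $0\preceq x_{t+1}\preceq(y_t-d_t)^+$.
3. The learner sees $g_t\in\partial\ell_t(y_t)$, with $\|g_t\|\le G$.

The action is $\mathcal F_{t-1}$-measurable, and the environment's response is $\mathcal F_t$-measurable. Always $y_t\in J_{t+1}$. Regret is
$$R_T(y^*)=\sum_{t=1}^T\bigl(\ell_t(y_t)-\ell_t(y^*)\bigr),\qquad R_T=\sup_{y^*\in\mathcal Y}R_T(y^*).$$
A *newsvendor loss* is $\sum_i h_{t,i}(y_i-d_{t,i})^++p_{t,i}(d_{t,i}-y_i)^+$, with nonnegative unit costs. All our lower bounds use lost-sales dynamics, $x_{t+1}=(y_t-d_t)^+$.

**Definition 2.1 ($k$-wise UPPD).** Demand satisfies $k$-wise UPPD with parameters $(\mu_k,\rho)$ if, for every $t$ and every set $S$ of at most $k$ products,
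$$\mathbb P(d_{t,i}\ge\rho\text{ for all }i\in S\mid\mathcal F_{t-1})\ge\mu_k.$$
Ordinary UPPD is the case $k=n$. All our examples have $\rho=1$.

**Definition 2.2 (Resources).** The set $\mathcal Y$ *has $m$ resources* if
$$\mathcal Y=\{0\preceq y\preceq\bar y:Ay\in\mathcal K\}$$
for some $A\in\mathbb R_+^{m\times n}$ and closed convex $\mathcal K\subseteq\mathbb R^m$. It is a *packing polytope with $m$ constraints* if $\mathcal K=\{s:s\preceq b\}$. It is *down-closed* if $0\preceq y'\preceq y\in\mathcal Y$ implies $y'\in\mathcal Y$.

Taking $A=I$ shows that every capacity set has $n$ resources. Packing polytopes are down-closed.

### 2.2 Implementation layers

A base learner produces $\mathcal F_{t-1}$-measurable targets $z_t\in\mathcal Y$, and an implementation layer turns them into orders. HT-OGD combines the projection layer with gradient descent:
$$y_t=\operatorname{Proj}_{J_t}(z_t),\qquad z_{t+1}=\operatorname{Proj}_{\mathcal Y}(z_t-\eta_tg_t).$$
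In lower bounds for HT-OGD, the stepsizes are deterministic and $z_1=0$. Write
$$\Delta^{\rm gap}_T=\sum_{t\le T}\|y_t-z_t\|,\qquad \Delta^{\rm mv}_T=\sum_{t<T}\|z_{t+1}-z_t\|.$$

**Definition 2.3 (Tracking constant).** A layer has *tracking constant* $B\ge1$ if $\mathbb E\Delta_T^{\rm gap}\le B\,\mathbb E\Delta_T^{\rm mv}$ for every base learner whose steps satisfy $\|z_{t+1}-z_t\|\le\rho/B$.

## 3 Starvation under projection

Arrange $m^2$ products, called *blockers*, in a grid. Each row uses its own resource, and one further product $v$ uses all $m$ resources:
$$\mathcal Y_{m,\varepsilon}=\Bigl\{(u,v)\in[0,\varepsilon]^{m\times m}\times[0,1]:\ \sum_ju_{ij}+\varepsilon v\le m\varepsilon\ \text{ for all }i\Bigr\}.$$
We take $m\ge2$ and $0<\varepsilon\le1/(4m^2)$, so the diameter lies in $[1,\sqrt2]$.

In each round, $v$ and a set $S_t$ of blockers receive unit demand, and the others receive none. Call $S_t$ *jamming* if it misses some row entirely and contains no full row.

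Under the *grid law*, $S_t$ consists of all cells outside a uniformly random row and an independent uniformly random column. It is always jamming. Any $m-1$ cells avoid some row and some column, so this law satisfies $(m-1)$-wise UPPD with $\mu_{m-1}=m^{-2}$. It also satisfies 1-wise UPPD with $\mu_1=1/4$.

**Theorem 3.1 (Linear regret with a fixed newsvendor cost).** On $\mathcal Y_{m,\varepsilon}$, let $\ell_t(y)=\|y-d_t\|_1$. Use the sales-based subgradient, which is $-1$ where $y_{t,i}\le d_{t,i}$ and $+1$ elsewhere. Suppose $\eta_1\le1/2$ and $\eta_t\ge\varepsilon$ for all $t\le T$. For every sequence of jamming sets, HT-OGD satisfies
$$y_2=y_3=\dots=y_T\qquad\text{and}\qquad R_T\ge T/4.$$
In particular, this holds surely under i.i.d. demand from the grid law.

**Proof idea.** The second order fills every resource. From then on, the row without demand prevents $v$ from rising. Capacity released in the other rows is therefore useless to $v$, and projection returns it to the blockers that just sold out. Their targets have risen because they sold out, so they take all of it.

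For $m=2$, the theorem includes a periodic sequence in which each of the five products sells out at least every four rounds. A bounded sell-out period therefore gives no uniform guarantee for HT-OGD under two constraints.

This polytope is thin, and $\varepsilon$ must shrink with the stepsizes. Curvature removes both features. Define
$$F(a,b,v)=a+b+\frac{(a-b)^2}{3-v},$$
$$\mathcal Y^\star=\{(u,v)\in[0,1]^4\times[0,1]:F(u_1,u_2,v)\le1,\ F(u_3,u_4,v)\le1\}.$$
On $[0,1]^3$, the function $F$ is convex and nondecreasing in each argument. Hence $\mathcal Y^\star$ is convex and down-closed, and it contains $[0,1/2]^5$.

**Theorem 3.2 (Linear regret on a fixed body).** Fix $T\ge12$ and any nonincreasing stepsizes. There is an instance on $\mathcal Y^\star$, with $\mu_1=1/4$, $G=2$ and newsvendor losses with time-varying unit costs, on which HT-OGD surely has $R_T\ge T/32$.

Theorem 5.1 gives expected regret $O(\sqrt T)$ on all these instances, so the failure is due to the algorithm.

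## 4 The demand that projection needs

### 4.1 Joint demand for $m$ products suffices

**Theorem 4.1 (Hidden-target reduction under $m$-wise UPPD).** If $\mathcal Y$ has $m$ resources and $m$-wise UPPD holds with $\mu_m>0$, then the projection layer has tracking constant $B=8/\mu_m$.

**Proof idea.** A move toward the target splits into pieces that each lower at most $m$ products, and any collection of these pieces respects capacity. Each piece becomes available with probability at least $\mu_m$. The queue need never empty, but it contracts in expectation.

**Corollary 4.2 (Regret guarantees).** Combine OGD with any layer of tracking constant $B$.

(i) With $\eta=\min\{D/(G\sqrt{BT}),\rho/(BG)\}$,
$$\mathbb ER_T\le2DG\sqrt{BT}+\frac{D^2GB}{2\rho}.$$

(ii) Replacing $D$ by $\sqrt{D^2+2DP}$ throughout (i) gives a bound on dynamic regret against comparator sequences of Euclidean path length at most $P$.

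(iii) For $\alpha$-strongly convex losses, a decreasing schedule gives $\mathbb ER_T=O(B\log(1+T))$, with a constant depending only on $\alpha,\rho,D,G$.

Neither $n$ nor the conditioning of $A$ enters these bounds.

### 4.2 A matching lower bound for every stepsize schedule

**Theorem 4.3.** Let $m\ge2$, $T\ge8$ and $\varepsilon=1/(20m^2T)$. On $\mathcal Y_{m,\varepsilon}$, let the sets $S_t$ be i.i.d. and non-jamming with probability at most $\nu\le1/16$. Suppose the expected time until every row has received demand is at most $\omega$, where $\nu\omega\le1/4$. For any nonincreasing stepsizes, there are linear losses with $G=\sqrt2$ on which HT-OGD has
$$\mathbb ER_T\ge\frac1{200}\min\Bigl\{T,\sqrt{T/\nu}\Bigr\}.$$

Two demand laws are of particular interest.

**Rare common shocks.** With probability $\nu\le1/16$ let $S_t$ be the whole grid, and otherwise use the grid law. One round reaches all but at most one row, and each later round reaches that row with probability at least $1/2$. So $\omega=3$ is valid. This law has $\mu_m=\nu$, while $\mu_{m-1}=m^{-2}$ and $\mu_1=1/4$ remain valid. The rate $\sqrt{T/\mu_m}$ is therefore tight even when all lower-order probabilities stay bounded away from zero.

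**Independent demand.** Include each cell independently with probability $p\le1/(8m^3)$. All rows are hit with probability at most $(mp)^m$, and some row is full with probability at most $mp^m$. We may thus take $\nu=2(mp)^m$ and $\omega=m/p$, since $\nu\omega\le2m^3p\le1/4$. For fixed $m$, this matches the upper bound $O(\sqrt{T/p^m})$.

## 5 Optimal guarantees under marginal demand

### 5.1 Reserving capacity

For $a,z\in\mathcal Y$, the *waypoint* from $a$ toward $z$ is the point of the segment $[a,z]$ at distance $\min\{\rho,\|z-a\|\}$ from $a$.

> **Algorithm 1: Reserve layer with epoch length $L$.** Set $y_1=z_1$. For $\tau=1,L+1,2L+1,\dots$:
>
> 1. Put $a=y_\tau$. Let $w$ be the waypoint from $a$ toward $z_\tau$, and put $c=a\wedge w$.
> 2. In rounds $\tau<t<\tau+L$, implement $x_t\vee c$.
> 3. In round $t=\tau+L$, implement $\hat y=(x_t\vee c)+\frac12(w-a)^+$ if $\hat y\in\mathcal Y$. Otherwise implement $x_t\vee c$.

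The base learner continues to update in every round. Capacity released during an epoch is held until the epoch ends.

**Theorem 5.1 (Reserve reduction).** Let $\mathcal Y$ be down-closed and assume 1-wise UPPD. Put $k=\min\{m,n\}$ for a packing polytope with $m$ constraints, and $k=n$ otherwise. With $L=\lceil\mu_1^{-1}\ln(16k)\rceil$, Algorithm 1 is feasible and has tracking constant $10L$. With OGD as the base learner,
$$\mathbb ER_T=O\Bigl(DG\sqrt{\frac{T\log(2k)}{\mu_1}}+\frac{D^2G\log(2k)}{\rho\mu_1}\Bigr).$$

### 5.2 The logarithm is necessary

**Theorem 5.2 (A lower bound for all algorithms).** Let $m\ge2$, $0<\mu_1\le1/2$ and $T\ge5\mu_1^{-1}\log_2m$. There is an instance with at most $m$ packing constraints, at most $m+1$ products, $D=\sqrt2$, $G=2$, linear losses and 1-wise UPPD parameters $(\mu_1,1)$, on which every randomized algorithm has
$$\mathbb ER_T\ge\frac1{70}\sqrt{\frac{T\log_2m}{\mu_1}}.$$

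**Proof idea.** One product competes with many blockers, each for a separate resource. Demand repeatedly clears a random half of the blockers, in such a way that one uniformly random blocker survives about $\log_2m$ consecutive clearings. Stocking the blockers then commits the learner for order $\log m/\mu_1$ rounds.

The two theorems also give the minimax rate $\Theta(\sqrt{T\log n/\mu_1})$ over down-closed convex sets in dimension $n\ge3$.

## 6 Conclusion

The common-demand assumption for HT-OGD can be reduced from all products to as many products as there are resources, and no further. On down-closed sets, reserving capacity reduces it to one product at an unavoidable logarithmic price. Our upper bounds hold in expectation and use known demand parameters. The starvation results concern a learner that updates in every round, and do not cover learners that deliberately freeze their targets.

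## Appendix A. Omitted proofs from Section 3

We repeatedly use a *clipping rule*. If $\mathcal Y$ lies in a box, and clipping a point coordinatewise to that box gives an element of $\mathcal Y$, then that element is its projection onto $\mathcal Y$. Write $e_v$ for the point with $u=0$ and $v=1$, and put $H=\lfloor T/2\rfloor$.

**Lemma A.1 (Small stepsizes).** Let $\mathcal Y$ be $\mathcal Y_{m,\varepsilon}$ or $\mathcal Y^\star$, and let $0<M\le T$. Suppose the stepsizes are nonincreasing and $\eta_H\le1/M$. Take zero loss through round $H$ and loss $1-v$ afterwards. Then HT-OGD has $R_T(e_v)\ge M/4$ under any demand.

*Proof.* The targets are nondecreasing multiples of $e_v$, so they are implemented exactly. In round $H+1+j$ we have $v\le j/M$. The $\lceil M/2\rceil\le T-H$ rounds with $0\le j<M/2$ each contribute at least $1/2$, and no round contributes negatively. ∎

### A.1 Proof of Theorem 3.1

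We have $y_1=x_2=0$ and $g_1=-\mathbf 1$, so $y_2=z_2=\operatorname{Proj}_{\mathcal Y}(\eta_1\mathbf 1)$. By symmetry and uniqueness of the projection, this point has the form $y^\circ=(a\mathbf 1,c)$. Down-closedness gives $c\le\eta_1\le1/2$.

The row constraints are tight at $y^\circ$. Otherwise $a<\varepsilon\le\eta_1$, and increasing $a$ would reduce the distance to $\eta_1\mathbf 1$. Thus
$$a=\varepsilon(1-c/m)>0.$$

Suppose inductively that $y_t=y^\circ$ and $z_{t,v}\ge c$, and write $S=S_t$. The gradient is $-1$ on $S$ and on $v$, and $+1$ elsewhere. Since $\eta_t\ge\varepsilon$, clipping $z_t-\eta_tg_t$ gives $(\varepsilon\mathbf 1_S,\zeta)$ with $c+\varepsilon\le\zeta\le1$. This point is in $\mathcal Y$ because $S$ contains no full row, so it equals $z_{t+1}$.

Take any $(u,v)\in J_{t+1}$. Outside $S$ we have $u_{ij}\ge a$, so a row missed by $S$ forces $v\le c$. Summing the row constraints gives
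$$\sum_S(u_{ij}-a)\le\sum_{i,j}(u_{ij}-a)\le m\varepsilon(c-v).$$
Consequently,
$$
\begin{aligned}
\langle z_{t+1}-y^\circ,(u,v)-y^\circ\rangle
&=(\varepsilon-a)\sum_S(u_{ij}-a)-a\sum_{S^c}(u_{ij}-a)-(\zeta-c)(c-v)\\
&\le(\varepsilon^2c-\varepsilon)(c-v)\le0.
\end{aligned}
$$
Since $y^\circ\in J_{t+1}$, this variational inequality shows that $y_{t+1}=y^\circ$, completing the induction.

Against $e_v$, each round contributes at least $1-c-m^2\varepsilon\ge1/4$. ∎

### A.2 Proof of Theorem 3.2

If $\eta_H\le8/T$, apply Lemma A.1 with $M=T/8$ and unit demand for all products. Its losses are then newsvendor losses. So assume $\eta_t\ge8/T$ for $t\le H$.

Put $s=1/T$, and define $a,b$ by $a-b=s$ and $a+b=1-s^2/3$. Then $F(a,b,0)=1$, and $F(a,b,v)>1$ for $v>0$. Set
$$u^\circ=(a,b,a,b),\qquad y^\circ=(u^\circ,0),\qquad u^{(i)}=u^\circ-s(\mathbf 1-e_i).$$
In each of the two pairs of $u^{(i)}$, the sum is at most $1-s$ and the absolute difference is at most $2s$. Since $1-s+2s^2\le1$, we have $(u^{(i)},1)\in\mathcal Y^\star$. By down-closedness, the comparator $y^*=(u^\circ-s\mathbf 1,1)$ is also in $\mathcal Y^\star$.

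**Filling.** In the first $N=\lceil T/4\rceil$ rounds, give every product unit demand and use the lost-sales costs $p_t=y^\circ/(N\eta_t)$. Then $\|p_t\|\le1$. The target moves along $[0,y^\circ]$, is implemented exactly, and reaches $y^\circ$ in round $N+1$. Each of these rounds contributes
$$\langle p_t,y^*-y_t\rangle\ge\langle p_t,y^*-y^\circ\rangle\ge-2s.$$

**Starving.** For $N<t\le H$, give unit demand to $v$ and to one uniformly random blocker $i_t$, and none to the rest. Use
$$g_t=\bigl((z_{t,u}-u^{(i_t)})/\eta_t,\,-1\bigr).$$
By the clipping rule, the blocker part of $z_{t+1}$ is $u^{(i_t)}$. Hence $u^\circ-s\mathbf 1\preceq z_{t,u}\preceq u^\circ$ throughout this phase. It follows that the blocker part of $g_t$ has norm at most $2s/\eta_t\le1$. Moreover, $g_t$ is nonpositive on demanded products and nonnegative on the others, so it is the gradient of a newsvendor loss that is affine on $\mathcal Y^\star$.

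Suppose $y_t=y^\circ$. The pair not containing $i_t$ retains stock $(a,b)$, which forces $v=0$ throughout $J_{t+1}$. The three undemanded blockers cannot go below their levels in $u^\circ$, and these levels exceed their targets. The target of blocker $i_t$ is exactly $u^\circ_{i_t}$. Thus $y^\circ$ minimizes the distance to $z_{t+1}$ over $J_{t+1}$ in every coordinate, and $y_{t+1}=y^\circ$. Each starving round contributes $\langle g_t,y^\circ-y^*\rangle\ge1-2s$.

After round $H$, use zero loss and unit demand for all products. Then
$$R_T(y^*)\ge H-N-2sH\ge T/4-5/2\ge T/32.\qquad∎$$

## Appendix B. Omitted proofs from Section 4

### B.1 Two lemmas

**Lemma B.1 (Partial service).** Let $0<\beta\le1$. Let $q_1=0,q_2,\dots,q_N$ be bounded, nonnegative and adapted to $(\mathcal H_j)$. Suppose that, for $j<N$,
$$q_{j+1}\le\tilde q_j+\delta_j,\qquad0\le\tilde q_j\le q_j,\qquad0\le\delta_j\le\beta\rho/4,$$
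$$\mathbb E[\tilde q_j\mid\mathcal H_j]\le q_j-\beta\min\{q_j,\rho\}.$$
Then $\mathbb E\sum_{j\le N}q_j\le\frac5{2\beta}\,\mathbb E\sum_{j<N}\delta_j$.

*Proof.* Use the Lyapunov function $V(q)=q+q^2/\rho$. Expanding $V(\tilde q_j+\delta_j)$ gives
$$V(q_{j+1})\le\tilde q_j(1+q_j/\rho)+\tfrac\beta2q_j+\tfrac54\delta_j.$$
Since $\min\{q,\rho\}(1+q/\rho)\ge q$,
$$\mathbb EV(q_{j+1})\le\mathbb EV(q_j)-\tfrac\beta2\mathbb Eq_j+\tfrac54\mathbb E\delta_j.$$
Sum over $j<N$ and use $V(q_N)\ge\beta q_N/2$. ∎

**Lemma B.2 (One-sided decomposition).** Let $\mathcal Y$ have $m$ resources and let $y,w\in\mathcal Y$. Then $\Delta=w-y$ is a finite sum of vectors $\Delta^j$ such that:

1. every nonzero coordinate of $\Delta^j$ has the sign of the same coordinate of $\Delta$;
2. each $\Delta^j$ has at most $m$ negative coordinates;
3. $y+\sum_{j\in I}\Delta^j\in\mathcal Y$ for every index set $I$.

*Proof.* Write $(-\Delta)^+=f+f^0$, where $f^0$ is supported on the zero columns of $A$ and $f$ on the other columns. The polyhedron
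$$Q=\{h\succeq0:\operatorname{supp}h\subseteq\operatorname{supp}f,\ Ah=Af\}$$
contains $f$. It is bounded, because the relevant columns of $A$ are nonnegative and nonzero. Hence $f=\sum_j\lambda_jh^j$ is a convex combination of its vertices. Each vertex is a basic feasible solution and has at most $m$ nonzero entries.

Take as pieces the vectors $\lambda_j(\Delta^+-h^j)$ and the vectors $-f^0_ie_i$. They sum to $\Delta$ and satisfy properties 1 and 2. By property 1, any point $y'$ in property 3 lies coordinatewise between $y$ and $w$, so it satisfies the box constraints. The images of the pieces under $A$ are $\lambda_jA\Delta$ and $0$, respectively. Thus $Ay'$ lies on the segment $[Ay,Aw]\subseteq\mathcal K$. ∎

### B.2 Proof of Theorem 4.1

Put $q_t=\operatorname{dist}(z_t,J_t)$, $\tilde q_t=\operatorname{dist}(z_t,J_{t+1})$ and $\delta_t=\|z_{t+1}-z_t\|$. Then $q_1=0$ and $q_{t+1}\le\tilde q_t+\delta_t$. Also $\tilde q_t\le q_t$, since $y_t\in J_{t+1}$.

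Condition on $\mathcal F_{t-1}$. Let $w$ be the waypoint from $y_t$ toward $z_t$, at distance $r=\min\{q_t,\rho\}$. Decompose $\Delta=w-y_t$ by Lemma B.2. Let $I$ index the pieces whose negative coordinates all receive demand at least $\rho$ in round $t$. Each piece belongs to $I$ with probability at least $\mu_m$.

The point $y'=y_t+\sum_{j\in I}\Delta^j$ is in $\mathcal Y$. If $y'_i<y_{t,i}$, then $d_{t,i}\ge\rho\ge y_{t,i}-y'_i$. Hence $y'\in J_{t+1}$.

By sign consistency, $|w_i-y'_i|=\sum_{j\notin I}|\Delta^j_i|$. This is at most $|\Delta_i|$ and has conditional mean at most $(1-\mu_m)|\Delta_i|$. Therefore
$$\mathbb E[\|w-y'\|^2\mid\mathcal F_{t-1}]\le(1-\mu_m)r^2.$$
The triangle and Jensen inequalities give
$$\mathbb E[\tilde q_t\mid\mathcal F_{t-1}]\le q_t-r+r\sqrt{1-\mu_m}\le q_t-\mu_mr/2.$$
Apply Lemma B.1 with $\beta=\mu_m/2$. Its movement condition is $\delta_t\le\rho\mu_m/8$, and it yields $\mathbb E\Delta_T^{\rm gap}\le(5/\mu_m)\mathbb E\Delta_T^{\rm mv}$. ∎

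### B.3 Proof of Corollary 4.2

We follow the instantiations in Pineci and Xu (2026). Convexity gives
$$\ell_t(y_t)-\ell_t(y^*_t)\le\langle g_t,z_t-y_t^*\rangle+G\|y_t-z_t\|.$$
For comparators of path length at most $P$, constant-step OGD satisfies
$$\sum_t\langle g_t,z_t-y_t^*\rangle\le\frac{D^2+2DP}{2\eta}+\frac{\eta G^2T}2$$
(Zinkevich, 2003; in this form, Pineci and Xu, 2026, Appendix E). Its steps have length at most $\eta G\le\rho/B$, so the gap adds at most $B\eta G^2T$ in expectation. Substituting $\eta$ proves (i) and (ii).

For (iii), strong convexity and $\|z_t-y^*\|^2\le2\|y_t-y^*\|^2+2D\|y_t-z_t\|$ give
$$\ell_t(y_t)-\ell_t(y^*)\le\langle g_t,z_t-y^*\rangle-\tfrac\alpha4\|z_t-y^*\|^2+(G+\tfrac{\alpha D}2)\|y_t-z_t\|.$$
Take $\eta_t=2/(\alpha(t+s))$ with $s=\max\{1,2GB/(\alpha\rho)\}$. The OGD inequality
$$2\eta_t\langle g_t,z_t-y^*\rangle\le\|z_t-y^*\|^2-\|z_{t+1}-y^*\|^2+\eta_t^2G^2$$
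shows by telescoping that the first two terms sum to at most $\alpha sD^2/4+(G^2/\alpha)\ln(1+T)$. Each step has length at most $\rho/B$, and $\Delta_T^{\rm mv}\le(2G/\alpha)\ln(1+T)$. The tracking bound completes the proof. ∎

### B.4 Proof of Theorem 4.3

Put $M=\min\{T,\sqrt{T/\nu}\}$, $\theta=1/M$ and $H=\lfloor T/2\rfloor$. By Lemma A.1, we may assume $\eta_t\ge\theta$ for $t\le H$. Losses will vanish after round $H$.

Until then, each blocker has gradient $\pm1/m$. Since $\theta/m\ge\varepsilon$, the environment can send each clipped blocker target to $0$ or to $\varepsilon$ after seeing $S_t$. Every clipped point used below lies in $\mathcal Y$, so it is the next target.

Let $y^\circ=(\varepsilon\mathbf 1,0)$. In round 1, take $g_{1,v}=0$ and send all blocker targets to $\varepsilon$, so that $z_2=y_2=y^\circ$. Then repeat three phases.

**Up phase.** Here $y_t=y^\circ$, and we take $g_{t,v}=-1$. If $S_t$ is jamming, send the blocker target to $\varepsilon\mathbf 1_{S_t}$. A missed row forces $v=0$, the cells outside $S_t$ are forced to equal $\varepsilon$, and the cells in $S_t$ have target $\varepsilon$. Hence $y_{t+1}=y^\circ$, and the phase continues. If $S_t$ is not jamming, send all blocker targets to zero and begin the next phase.

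**Waiting phase.** Take $g_{t,v}=0$ and keep the blocker targets at zero. By down-closedness, projection orders no blockers. End the phase once every row has received demand during it. Each row then has an empty cell.

**Down phase.** Take $g_{t,v}=1$ and keep the blocker targets at zero. Each row has an empty cell and $v$ sells out in every round, so $y_t=(x_{t,u},z_{t,v})$. In the first round with $z_{t,v}\le\eta_t$, send all blocker targets to $\varepsilon$ instead. Then $z_{t+1}=y^\circ\succeq x_{t+1}$, so $y_{t+1}=y^\circ$ and a new up phase begins.

Let $W$ count the waiting rounds, and let $N_1,\dots,N_K$ be the lengths of the down phases, all truncated at $H$. Each waiting phase follows a non-jamming round, so
$$\mathbb EK\le\nu H,\qquad\mathbb EW\le\nu H\omega\le H/4.$$
Within a down phase, $y_{t,v}$ is nonnegative and falls by at least $\theta$ between consecutive rounds. Its sum over phase $k$ is therefore at least $\theta N_k(N_k-1)/2$.

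Compare with $\lambda e_v$, where $\lambda=\min\{1,\theta/(16\nu)\}$. Note that $\lambda\ge\theta\ge1/T$. In the $v$ coordinate, an up round contributes $\lambda$ and a down round contributes $y_{t,v}-\lambda$. The blockers contribute at least $-m\varepsilon\ge-\lambda/20$ per round. There are $H-1-W-\sum_kN_k$ up rounds, so
$$R_T(\lambda e_v)\ge\lambda(H-1-W)+\sum_{k=1}^K\Bigl(\frac{\theta N_k(N_k-1)}2-2\lambda N_k\Bigr)-\frac{\lambda H}{20}.$$
Each summand is at least $\theta N_k^2/2-5\lambda N_k/2\ge-25\lambda^2/(8\theta)$. Using $H\ge4$ and $\nu\lambda/\theta\le1/16$,
$$\mathbb ER_T(\lambda e_v)\ge\lambda H\Bigl(\frac12-\frac{25}{128}-\frac1{20}\Bigr)\ge\frac{\lambda H}4.$$
Finally, $M\le T$ and $\nu M^2\le T$ give $\lambda\ge M/(16T)$. Since $H\ge T/3$, the expected regret is at least $M/192$. ∎

## Appendix C. Omitted proofs from Section 5

### C.1 Proof of Theorem 5.1

**Feasibility.** Fix an epoch starting at $\tau$. By induction, $c\preceq x_t\vee c\preceq a$ for $\tau<t\le\tau+L$. Down-closedness makes these points feasible. The point $\hat y$ dominates $x_{\tau+L}$ and is used only when it belongs to $\mathcal Y$.

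**Residual stock.** Condition on $\mathcal F_{\tau-1}$, and put $f=(x_{\tau+L}\vee c)-c$. Then $0\preceq f\preceq(a-w)^+$. Since $a_i-c_i\le\rho$, one demand of at least $\rho$ in rounds $\tau,\dots,\tau+L-1$ makes $f_i=0$. Hence
$$\mathbb P(f_i>0)\le\pi:=(1-\mu_1)^L\le\frac1{16k}.$$

Let $E$ be the event $\hat y\notin\mathcal Y$, where $\hat y=c+f+\frac12(w-a)^+$. If $f=0$, then $\hat y\preceq w$. So $\mathbb P(E)\le n\pi$ on every down-closed set.

For a packing polytope, $\hat y\preceq a\vee w$ satisfies the box constraints. If also $Af\preceq\frac12A(a-w)^+$, then
$$A\hat y\preceq A\bigl(c+\tfrac12(a-w)^++\tfrac12(w-a)^+\bigr)=\tfrac12A(a+w)\preceq b.$$
Since $\mathbb EAf\preceq\pi A(a-w)^+$, Markov's inequality in each row gives $\mathbb P(E)\le2m\pi$. In either case, $\mathbb P(E)\le1/8$.

**Contraction.** Put $r=\|w-a\|$. The vectors $f$ and $(w-a)^+$ have disjoint supports, so
$$\|y_{\tau+L}-w\|^2=\|f\|^2+\bigl(\tfrac14+\tfrac34\mathbf 1_E\bigr)\|(w-a)^+\|^2\le r^2.$$
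Its conditional mean is at most
$$\tfrac1{16}\|(a-w)^+\|^2+\tfrac{11}{32}\|(w-a)^+\|^2\le(3r/5)^2.$$

For the $j$th epoch, set $q_j=\|y_\tau-z_\tau\|$, $\tilde q_j=\|y_{\tau+L}-z_\tau\|$ and $\delta_j=\|z_{\tau+L}-z_\tau\|$. Since $\|w-z_\tau\|=q_j-r$, we obtain
$$\tilde q_j\le q_j,\qquad\mathbb E[\tilde q_j\mid\mathcal F_{\tau-1}]\le q_j-\tfrac25\min\{q_j,\rho\}.$$
Target steps of length at most $\rho/(10L)$ give $\delta_j\le\rho/10$. Lemma B.1 with $\beta=2/5$ therefore yields $\mathbb E\sum_jq_j\le\frac{25}4\mathbb E\Delta_T^{\rm mv}$, where the sum is over epochs starting by time $T$.

For $\tau\le t<\tau+L$, the point $y_t$ lies coordinatewise between $a$ and $z_\tau$. Thus $\|y_t-z_t\|\le q_j+\|z_t-z_\tau\|$, and
$$\mathbb E\Delta_T^{\rm gap}\le L\bigl(\tfrac{25}4+1\bigr)\mathbb E\Delta_T^{\rm mv}\le10L\,\mathbb E\Delta_T^{\rm mv}.$$
Corollary 4.2 gives the regret bound. ∎

### C.2 Proof of Theorem 5.2

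**Construction.** Put $r=\lfloor\log_2m\rfloor$, $h=\lceil r/2\rceil$ and $\Lambda=h/(2\mu_1)$. Index $2^r$ blockers by $i\in\{0,1\}^r$, and take
$$\mathcal Y=\{(u,v)\succeq0:2^{r/2}u_i+v\le1\text{ for all }i\}.$$
Its diameter is at most $\sqrt2$. Write $w_i=2^{r/2}u_i$ and $\bar w=2^{-r}\sum_iw_i$. As a function of $u$, the average $\bar w$ has gradient norm one.

Product $v$ always receives unit demand. Each round is independently a *tick* with probability $2\mu_1$. At the $k$th tick, a fresh fair bit $\xi_k$ is drawn, and unit demand goes to the blockers whose bit in position $k\bmod r$ equals $\xi_k$. Blockers receive no other demand. This satisfies 1-wise UPPD with parameters $(\mu_1,1)$.

Divide time into phases, each ending with its $h$th tick, and pair consecutive phases into blocks. The two phase lengths $N_b,N'_b$ of block $b$ have mean $\Lambda$ and variance at most $\Lambda^2$, and all phase lengths are independent. Let $K=\lfloor T/(10\Lambda)\rfloor$. The assumption on $T$ gives $K\ge1$.

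In block $b\le K$, the reward (negative loss) per round is $\bar w$ in the first phase and $2\sigma_bv$ in the second. Here $\sigma_b\in\{0,1\}$ is a fresh fair bit drawn when the second phase begins. Later rewards are zero. If the blocks extend past $T$, extend the learner's play by repeating $y_T$, which is feasible. Include its random seed in $\mathcal F_0$.

**The learner earns at most $\Lambda$ per block in expectation.** Fix a block. For a round $s$ in its first phase, the first $r$ ticks at or after $s$ use all bit positions, so they miss exactly one blocker $I_s$. Given $\mathcal F_{s-1}$, this blocker is uniform. Put $X_s=w_{s,I_s}$ and $X^*=\max_sX_s$. With sums over the first phase,
$$\mathbb E\sum_s\bar w_s=\mathbb E\sum_sX_s.$$

Let $\mathcal G_s=\mathcal F_s\vee\sigma(\xi_1,\xi_2,\dots)$. Then $X_s$ is $\mathcal G_{s-1}$-measurable, while the tick indicators from round $s$ onward are independent of $\mathcal G_{s-1}$. Let $\gamma_s\ge0$ be the increments of the running maximum of $X$, started from zero. Let $Z_s$ count the rounds remaining in the phase, including $s$. At most $h$ ticks remain, so $\mathbb E[Z_s\mid\mathcal G_{s-1}]\le\Lambda$. Hence
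$$\mathbb E\sum_sX_s\le\mathbb E\sum_s\gamma_sZ_s\le\Lambda\,\mathbb EX^*.\tag{1}$$

If $t$ is in the second phase, rounds $s,\dots,t-1$ contain at most $2h-1\le r$ ticks. Blocker $I_s$ receives no demand in those rounds, so $w_{t,I_s}\ge X_s$. Feasibility then forces $v_t\le1-X^*$. The pair $(\sigma_b,N'_b)$ is independent of $X^*$, so the expected reward in the second phase is at most
$$\mathbb E[2\sigma_bN'_b]\,(1-\mathbb EX^*)=\Lambda(1-\mathbb EX^*).\tag{2}$$
Adding (1) and (2) proves the claim.

**The comparator earns more.** The fixed points $(w,v)=(\mathbf 1,0)$ and $(0,1)$ earn $C=\sum_bN_b$ and $C'=\sum_b2\sigma_bN'_b$. Both have mean $K\Lambda$. By Jensen's inequality conditional on the bits $\sigma_b$,
$$\mathbb E\max\{C,C'\}=K\Lambda+\tfrac12\mathbb E|C'-C|\ge K\Lambda+\tfrac\Lambda2\mathbb E|U|,$$
where $U=\sum_b(2\sigma_b-1)$. Since $\mathbb EU^2=K$ and $\mathbb EU^4\le3K^2$, Hölder's inequality gives $\mathbb E|U|\ge\sqrt{K/3}$.

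**Truncation.** The total length $N$ of the blocks has mean $2K\Lambda$ and variance at most $2K\Lambda^2$. Apply $(x-c)^+\le x^2/(4c)$ with $x=N-2K\Lambda$ and $c=T-2K\Lambda\ge8K\Lambda$. This gives $\mathbb E(N-T)^+\le\Lambda/16$.

Rewards lie in $[0,2]$. Truncating at $T$ therefore costs the comparator at most $\Lambda/8$ in expectation, and it cannot increase the learner's reward. Thus
$$\mathbb ER_T\ge\Lambda\Bigl(\frac{\sqrt K}{2\sqrt3}-\frac18\Bigr)\ge0.16\,\Lambda\sqrt K.$$
Finally, $K\ge T/(20\Lambda)$ and $\Lambda\ge\log_2m/(6\mu_1)$, so
$$\mathbb ER_T\ge\frac{0.16}{\sqrt{120}}\sqrt{\frac{T\log_2m}{\mu_1}}\ge\frac1{70}\sqrt{\frac{T\log_2m}{\mu_1}}.\qquad∎$$
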